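# Naturalizing Representations Instead of Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient-like learning rule can be *naturalized* by preconditioning its gradient terms with the pseudoinverse of a metric tensor. We ask whether this work can be moved into the representation: can a model be parameterized, with as many redundant parameters as we like, so that every such rule already equals its naturalized version? If equality is required only from specially chosen initial parameters, then Nash's embedding theorem is known to give a positive answer for every metric. We require it on an open set of parameters, however small, and give a complete answer for models with two degrees of freedom. Up to scale and local isometry, exactly one curved metric can be realized. One redundant parameter suffices for it, and no finite number of further parameters realizes another. The same classification holds for all totally geodesic two-dimensional submodels of a larger model. Finally, we allow the two updates to differ by a step size, and determine which normal families and tabular policies can then be realized.

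## 1 Introduction

The behavior of a learning system depends on its learning rule and on how its functions are parameterized. When these two choices fit together poorly, the designer can change either one. Thomas, Dann, and Brunskill [1] change the rule. Extending Amari's natural gradient [2], they insert a metric tensor into any rule from a class that contains stochastic gradient, accelerated gradient, and temporal-difference methods. They call this *naturalization*. It must be applied to each rule separately, and it adds a linear system to each update.

Changing the representation could be much cheaper. If Euclidean distance between parameter vectors already encoded the desired metric, then naturalization would do nothing. Every rule in the class would be naturalized at once, with no linear systems to solve. Thomas et al. observe that parameterizations with a reasonable Euclidean distance can be hard to find, but they do not ask when a perfect one exists.

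As an example, suppose that an agent must learn a distribution, $\pi$, over three actions, and that we measure distances with the Fisher information. These distributions form part of a sphere, and so any representation with two parameters distorts distances, as any map of the Earth does. However, the framework of [1] permits redundant parameters. With three parameters we might use the escort transform [3],

$$\pi_a=\frac{\theta_a^2}{\|\theta\|^2},\qquad\text{whose Fisher information matrix is}\qquad \frac{4}{\|\theta\|^2}\Big(I-\frac{\theta\theta^\intercal}{\|\theta\|^2}\Big).$$

When $\|\theta\|=2$ this matrix is an orthogonal projection, and ordinary gradients equal natural gradients. Unfortunately, gradients are orthogonal to $\theta$, so every nonzero step increases $\|\theta\|$ and destroys the equality. Could a cleverer representation, perhaps a large neural network, keep the equality on a whole neighborhood?

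Redundant parameters can produce curvature, and so the usual argument about maps of the Earth does not settle this question. We show that they produce very little. For models with two degrees of freedom, all representations with all numbers of parameters together realize only the flat metric and one curved metric, which is not the sphere.

We begin by defining *natural* representations. We then construct the curved example and prove that it is the only one (Theorem 1), and extend this result to submodels of larger models (Theorem 2). Lastly, we study representations that, like the escort transform, get the direction of every update right but not its length (Theorem 3).

## 2 Notation and Definitions

We follow the notation of [1]. Let $g:\mathcal X\times\Psi\to\mathbb R$ be a parameterized function, where $\Psi\subseteq\mathbb R^m$ is open, and let $\nabla$ denote the gradient with respect to the parameters. The designer selects a joint probability measure, $p$, on $\mathcal X^2$. It may depend on the represented function, but not on how that function is represented. This gives the metric tensor

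$$G(y):=\int_{\mathcal X^2}\nabla g(x,y)\,\nabla g(x',y)^\intercal\,p(dx,dx').$$

We assume that $G$ is smooth, symmetric, and positive definite, and we call $(g,G)$ a *model* with $m$ degrees of freedom. If $g$ is a log-density and $x=x'$ is drawn from that density, then $G$ is the Fisher information matrix. Throughout, smooth means $C^\infty$.

A *representation* of the model is a parameterized function $f(x,\theta):=g(x,\psi(\theta))$, where $\Theta\subseteq\mathbb R^n$ is open and connected, and $\psi:\Theta\to\Psi$ is a smooth map whose Jacobian, $J(\theta)$, has rank $m$ everywhere. In the terminology of [1], $g$ is congruent to $f$ with submersion $\psi$. We call $f$ a representation *near* $y$ if $y\in\psi(\Theta)$. Notice that $n$ can be arbitrarily large and $\Theta$ can be arbitrarily small.

The metric tensor of $f$ is $G_f=J^\intercal G(\psi)J$. The learning rules considered in [1], and their naturalized versions, have the forms

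$$l_i=l'_i+\int_{\mathcal X}\nabla f(x,\beta_i)\,d\mu_i(x),\qquad \tilde l_i=l'_i+\int_{\mathcal X}G_f(\beta_i)^+\,\nabla f(x,\beta_i)\,d\mu_i(x).$$

Here $\beta_i$ is the point from which step $i$ is taken, $l_i'$ is usually equal to $\beta_i$, and the signed measure $\mu_i$ contains the step size and error terms.

Intuitively, a representation is natural if these two updates agree for every $\beta_i$ and $\mu_i$. More formally:

**Definition 1** (Natural Representation). *A representation, $f$, is natural if $\nabla f(x,\theta)=G_f(\theta)^+\nabla f(x,\theta)$ for all $x\in\mathcal X$ and $\theta\in\Theta$.*

Since step sizes are often tuned during learning, we also consider a weaker requirement.

**Definition 2** (Natural up to a Step Size). *A representation, $f$, is natural up to a step size if there is a function $\lambda:\Theta\to(0,\infty)$ such that $\nabla f(x,\theta)=\lambda(\theta)G_f(\theta)^+\nabla f(x,\theta)$ for all $x\in\mathcal X$ and $\theta\in\Theta$.*

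Property 1 in Appendix A shows that Definition 2 is equivalent to

$$J(\theta)J(\theta)^\intercal=\lambda(\theta)\,G(\psi(\theta))^{-1}\quad\text{for all }\theta\in\Theta,\tag{1}$$

and Definition 1 is the case $\lambda=1$. Geometers call a map that satisfies (1) a *horizontally conformal submersion*, or a *Riemannian submersion* if $\lambda=1$.

## 3 How to Make a Representation Natural

A flat metric has a natural representation near every point, since it has local coordinates in which $G=I$. To realize a curved metric, we can store a vector in the plane together with an angle by which it will be rotated. For $h>0$, let

$$\psi(\theta):=\begin{bmatrix}\cos(\theta_3/h)&-\sin(\theta_3/h)\\ \sin(\theta_3/h)&\cos(\theta_3/h)\end{bmatrix}\begin{bmatrix}\theta_1\\ \theta_2\end{bmatrix}.\tag{2}$$

The parameter vectors that represent a given function form a helix. With $y=\psi(\theta)$ and $y^\perp:=(-y_2,y_1)^\intercal$, we have $JJ^\intercal=I+h^{-2}y^\perp(y^\perp)^\intercal$. This depends on $\theta$ only through $y$, and so (2) is natural for the following metric.

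**Definition 3** (Screw Metric). *The screw metric with pitch $h$ is $G_h(y):=\big(I+h^{-2}y^\perp(y^\perp)^\intercal\big)^{-1}$. In polar coordinates it is*

$$dr^2+\frac{h^2r^2}{r^2+h^2}\,d\vartheta^2,\qquad\textit{with Gaussian curvature}\qquad K=\frac{3h^2}{(r^2+h^2)^2}.$$

This surface resembles a cylinder with one rounded end, and changing $h$ only rescales it. Since one redundant parameter gave a new metric, one might expect many redundant parameters to give a rich family. Our main theorem shows that they give nothing more.

**Theorem 1** (Classification for Two Degrees of Freedom). *Let $m=2$. If $f$ is a natural representation with any number of parameters, then on $\psi(\Theta)$ the metric $G$ is either flat or locally isometric to $G_h$ for some $h>0$. Conversely, such metrics have natural representations near every point, with $n=2$ and $n=3$ respectively.*

**Proof.** *See Appendix B.* □

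Theorem 1 can also be read without choosing a metric in advance. Gradient flow on a loss $L(\psi(\theta))$ moves $y=\psi(\theta)$ according to $\dot y=-JJ^\intercal\nabla L(y)$. Suppose that $y\in\mathbb R^2$ and that, for every loss, this velocity is determined by $y$ alone. Then, in suitable local coordinates, $y$ follows either ordinary gradient flow or the flow induced by (2).

The closest work in machine learning concerns mirror descent. Amid and Warmuth [4] use condition (1), with $\lambda=1$ and $G$ a Hessian, to rewrite certain mirror flows as gradient flows, and they ask how generally this can be done. Li et al. [5] use Nash's theorem to show that it can always be done if the parameters are confined to a suitable submanifold, like the sphere $\|\theta\|=2$ in our example. That argument applies to every metric. Marcotte et al. [6] study when a given architecture induces a metric that is allowed to depend on the initialization. Theorem 1 shows that nearly all of this flexibility disappears once the metric must be the same for an open set of initializations.

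In geometry, O'Neill's formula [7] implies that a realizable metric has nonnegative curvature. The case $n=3$ of Theorem 1 follows from Gromoll and Grove's analysis of one-dimensional fibers [8]. The case $\Theta=\mathbb R^n$ follows from the classification by Gromoll and Walschap [9], completed by Sperança and Weil [10], which includes the example (2). Their proof starts from the soul of a complete manifold, which is not available locally. Moreover, local submersions need not extend to $\mathbb R^n$: near any space curve, the coordinates along a parallel normal frame form a natural representation of the flat plane. To our knowledge, Theorem 1 is the first classification of the metrics that restricts neither $n$ nor $\Theta$.

The idea of the proof is that geodesics of the model lift to straight lines in $\Theta$. This makes the ratio of two Jacobi fields along a geodesic a rational function that preserves the upper half-plane. The half-plane property is familiar from the work of Lempert and Szőke [11], and from Aguilar's study of quotients [12]. Each redundant parameter could contribute one pole to this ratio. We continue the metric far beyond $\psi(\Theta)$ and derive equations for how the poles move when the geodesic moves. These equations are inconsistent unless there is at most one finite pole.

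## 4 The Non-Existence of Natural Representations for Standard Models

A submodel is *totally geodesic* if its geodesics are also geodesics of the full model. Placing a surface inside a larger model in this way does not make it easier to realize.

**Theorem 2.** *Let $f$ be a natural representation of a model with any number of degrees of freedom. Then every connected totally geodesic surface in $\psi(\Theta)$ is either flat or locally isometric to a screw metric.*

**Proof.** *See Appendix B.* □

We apply this to two families, both with the Fisher metric. A *normal family* consists of the normal distributions on $\mathbb R^d$ with unknown mean and unknown covariance, where the covariance is either unrestricted or diagonal. A *tabular policy* assigns positive probabilities, $\pi_{sa}$, to $k_s\ge2$ actions in each of finitely many states, $s$. Its metric is $\sum_s w_s\sum_a d\pi_{sa}^2/\pi_{sa}$, where $w$ is a fixed positive distribution over states, such as the uniform distribution suggested in [1].

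**Corollary 1.** *No normal family has a natural representation near any point. A tabular policy has one near a given point if and only if every state has exactly two actions.*

**Proof.** The curvature of $G_h$ is not constant on any open set, so Theorem 2 excludes totally geodesic surfaces of constant nonzero curvature.

In a normal family, an affine change of the data is an isometry that can move any given point to $\mathcal N(0,I)$. The distributions fixed by all sign changes of coordinates $2,\dots,d$ form a totally geodesic submodel. It is the product of a flat factor and the univariate family, which has curvature $-1/2$.

A tabular policy is an open subset of a product of spheres with dimensions $k_s-1$ and radii $2\sqrt{w_s}$. It is flat if every $k_s=2$. Otherwise a piece of a great two-sphere passes through every point. □

For normal families, Corollary 1 also follows from O'Neill's formula. For policies the curvature has the right sign, and it is essential that $n$ is finite. Terng and Thorbergsson [13] showed that a compact connected Lie group with a bi-invariant metric is the image of a Hilbert space under a Riemannian submersion. Applied to rotations, this says that an infinitely deep product of infinitesimal rotations represents the sphere naturally.

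## 5 Naturalization up to a Step Size

Definition 2 is easier to satisfy. Every model with $m=2$ satisfies it locally, by the classical existence of isothermal coordinates. For example, univariate normal distributions have the metric $(d\mu^2+2\,d\sigma^2)/\sigma^2$, so gradient flow in the parameters $(\mu,\sqrt2\sigma)$ traces the same curves as natural gradient flow. The escort transform does the same for a single categorical distribution. However, these constructions rarely survive when models are combined.

**Theorem 3.** *Near any given point, a representation that is natural up to a step size exists*

1. *for a normal family if and only if $d=1$;*
2. *for a tabular policy if and only if* **a)** *every state has two actions,* **b)** *there is one state, or* **c)** *there are two states and one of them has two actions.*

*Whenever such a representation exists, one exists with $n=m$.*

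**Proof.** *See Appendix C.* □

With $n=m$, Definition 2 only asks whether the metric is conformally flat. The content of Theorem 3 is that redundant parameters do not help for these families. They do help for some other metrics. For example, the projection $\mathbb C^3\setminus\{0\}\to\mathbb{CP}^2$ satisfies (1), although $\mathbb{CP}^2$ is not conformally flat.

## 6 Discussion and Conclusion

First, notice that our negative results allow any smooth architecture, including one built with full knowledge of the metric, and that they hold on arbitrarily small sets. For a policy with two states and three actions per state, no such architecture makes ordinary updates point in the naturalized direction throughout an open set. This supports the decision in [1] to modify the rule. It also shows why work on better representations must settle for weaker goals, such as the diagonal Fisher information matrix of Manenti and Alippi [14].

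Second, our results have three limitations. They concern exact equality, and do not bound how well $n$ parameters can approximate a metric. They assume smooth representations, whereas [1] assumes only one derivative. Also, for $m\ge3$, Theorem 2 is a necessary condition and not a classification. Further examples exist there, such as the Bures–Wasserstein metric on covariance matrices, which is realized by $\psi(\theta)=\theta\theta^\intercal$ for invertible matrices $\theta$.

In summary, we asked when a representation can make naturalization unnecessary. For two degrees of freedom, this happens exactly for flat metrics and screw metrics. For normal families and tabular policies, redundant parameters never help, even when the step size is free.

# A Properties of Natural Representations

In the appendices, symbols other than $f,g,\psi,J,G,\lambda,n$, and $m$ are reused with local meanings.

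**Property 1.** *Definition 2 holds with the function $\lambda$ if and only if (1) holds.*

*Proof.* Since $J$ has full row rank, $G_f^+=J^+G^{-1}(J^\intercal)^+$, where $J^+=J^\intercal(JJ^\intercal)^{-1}$. Since $\nabla f=J^\intercal\nabla g$, we obtain

$$G_f^+\nabla f=J^\intercal(JJ^\intercal)^{-1}G^{-1}\nabla g.$$

The matrix $J^\intercal$ is injective, and the vectors $\nabla g(x,y)$, $x\in\mathcal X$, span $\mathbb R^m$ because $G$ is invertible. So Definition 2 holds exactly when $\lambda(JJ^\intercal)^{-1}G^{-1}=I$. □

Fix $n$ and $m$. We call a Riemannian surface *realizable* if it is locally isometric to a totally geodesic surface in the $m$-dimensional image of a Riemannian submersion defined on an open subset of $\mathbb R^n$. We use the standard fact that a Riemannian submersion maps a geodesic that starts orthogonally to a fiber to a geodesic [15, Chapter 1].

**Property 2** (Rational Normal Form). *Let $q$ be a point of a realizable surface, $\Sigma$. There are a vector $a\in\mathbb R^{n-m}$ and symmetric matrices $S_\alpha=S_1\cos\alpha+S_2\sin\alpha$ such that, in geodesic polar coordinates at $q$, the metric is*

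$$dr^2+j^2\,d\alpha^2,\qquad j^{-2}=r^{-2}+\|(I-rS_\alpha)^{-1}a\|^2.\tag{3}$$

*Moreover, (3) defines a realizable metric on the entire set where $r>0$ and $I-rS_\alpha$ is invertible.*

*Proof.* Choose an orthonormal basis $e_1,\dots,e_m$ at $q$, with $e_1,e_2$ tangent to $\Sigma$. Let $Z$ be a small piece of the fiber over $q$ around a point $z_0$. Let $X_1,\dots,X_m$ be the orthonormal normal fields along $Z$ that project to this basis. Define

$$\Xi(z,\xi):=z+\sum_i\xi_iX_i(z),\qquad z\in Z,\ \xi\in\mathbb R^m.$$

By the fact above, $\psi(\Xi(z,\xi))=\exp_q(\sum_i\xi_ie_i)$ for small $\xi$.

For $w$ tangent to $Z$, split the following derivative into tangential and normal parts:

$$\partial_w\sum_i\xi_iX_i=-S_\xi w+\sum_i(\Omega_\xi w)_iX_i.$$

Both $S_\xi$ and $\Omega_\xi$ are linear in $\xi$, and the shape operator $S_\xi$ is symmetric. In this splitting, $D\Xi(w,\dot\xi)=((I-S_\xi)w,\ \dot\xi+\Omega_\xi w)$. So $\Xi$ is a local diffeomorphism wherever $I-S_\xi$ is invertible. There, the Jacobian of $\xi\circ\Xi^{-1}$ times its transpose is

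$$\Gamma(z,\xi)=I+\Omega_\xi(I-S_\xi)^{-2}\Omega_\xi^\intercal.$$

For small $\xi$, (1) shows that $\Gamma$ is the inverse of the metric in normal coordinates, and so it does not depend on $z$. It is rational in $\xi$, and so it does not depend on $z$ for any $\xi$. Hence, near every $(z_0,\xi)$ at which $I-S_\xi$ is invertible, $\xi\circ\Xi^{-1}$ is a Riemannian submersion onto the metric $\Gamma^{-1}$.

Near $0$, the plane $\Pi:=\{\xi_3=\dots=\xi_m=0\}$ corresponds to $\Sigma$ and is totally geodesic. Along a geodesic of $\Sigma$, a Jacobi field that starts at zero with derivative normal to $\Sigma$ stays normal to $\Sigma$. So $\Gamma$ is block diagonal on $\Pi$ near $0$. Both statements are rational identities in $\xi$, and therefore hold on all of $\Pi$ where $I-S_\xi$ is invertible.

Finally, define $a$ at $z_0$ by $a^\intercal w=X_2^\intercal\partial_wX_1$. For $\xi\in\Pi$, the first two entries of $\Omega_\xi w$ are $(a^\intercal w)\,\xi^\perp$. So the upper left block of $\Gamma$ is $I+\|(I-S_\xi)^{-1}a\|^2\,\xi^\perp(\xi^\perp)^\intercal$, which is (3). □

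A nonconstant real rational function is *Herglotz* if it maps the upper half-plane into itself. It is classical that such a function has the form $b_1t+b_0-\sum_kc_k/(t-\tau_k)$, with $b_1\ge0$, $c_k>0$, and distinct real $\tau_k$.

**Property 3.** *Along a unit-speed geodesic of a realizable surface, let $u$ and $v$ solve the Jacobi equation $w''+Kw=0$, with $u'v-uv'>0$. Then $u/v$ is the restriction of a rational Herglotz function of degree at most $n$.*

*Proof.* It suffices to prove this near each point, $q$, of the geodesic. The function $j$ in (3) solves the Jacobi equation. The function

$$\rho(r):=-\frac1r+r\,a^\intercal(I-rS_\alpha)^{-1}a$$

has derivative $j^{-2}$, so $j\rho$ is a second solution, and the Wronskian is $1$. Diagonalizing $S_\alpha$, with eigenvalues $s_i$, gives $\rho=-1/r+\sum_ia_i^2r/(1-rs_i)$. This is Herglotz, with degree at most $n-m+1$. Any other ratio $u/v$ is obtained from $\rho$ by a real Möbius transformation with positive determinant. □

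**Property 4.** *For almost every $q\in\Sigma$, the vector $a$ is orthogonal to $\ker S_\alpha$ for almost every $\alpha$.*

*Proof.* Call the unit tangent vector $(q,\alpha)$ *bad* if $a$ is not orthogonal to $\ker S_\alpha$. Locally, $a$ and $S_\alpha$ can be chosen to depend smoothly on $q$, so the bad vectors form a Borel set. A vector is bad exactly when $\rho(\infty)=\infty=\rho(0)$. For a fixed ratio $u/v$ along the geodesic, this means that $u/v$ takes the same value at $q$ as at $\infty$. A nonconstant rational function takes each value finitely often, so each geodesic segment has finitely many bad tangent vectors. Fubini's theorem along the geodesic flow shows that the bad set is null, and a second application gives the claim. □

# B Proof of Theorems 1 and 2

The converse in Theorem 1 follows by composing the identity map or (2) with a local isometry. The rest of Theorem 1 is the case $m=2$ of Theorem 2. So we must show that a connected realizable surface, $\Sigma$, is flat or locally isometric to some $G_h$.

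Fix a point $q$ that satisfies the conclusion of Property 4. Subscripts $t,s,\varphi,r$, and $\alpha$ on scalar functions denote partial derivatives.

### B.1 Coordinates at infinity

Let $\varepsilon:=1/r$. The metric (3) is $dr^2+r^2d\alpha^2/E$, where

$$E(\varepsilon,\alpha)=1+\|(\varepsilon I-S_\alpha)^{-1}a\|^2.$$

This is a polynomial in $\varepsilon$ divided by $\det(\varepsilon I-S_\alpha)^2$, and all coefficients are trigonometric polynomials in $\alpha$. Choose a closed interval of $\alpha$ on which the lowest nontrivial coefficients of the numerator and denominator have no zeros. There $E$ is a power of $\varepsilon$ times a function that is analytic and nonzero near $\varepsilon=0$. By Property 4, $E$ has a finite positive limit at $\varepsilon=0$ for almost every $\alpha$, so the power is zero.

After replacing $\alpha$ by $\int E(0,\alpha)^{-1/2}d\alpha$, we may assume that $E(0,\alpha)=1$. By Property 2, we now have a realizable metric on a sector $\{r>r_0,\ \alpha\in\mathcal I\}$, where $\mathcal I$ is an open interval.

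Consider an outgoing geodesic in this sector, with arc length $t$, angular momentum $\ell$, and radial speed $P=\sqrt{1-\varepsilon^2E\ell^2}$. Hamilton's equations, with $\varepsilon$ as the independent variable, are

$$\frac{d\alpha}{d\varepsilon}=-\frac{E\ell}{P},\qquad\frac{d\ell}{d\varepsilon}=\frac{E_\alpha\ell^2}{2P},\qquad\frac{d(t-r)}{d\varepsilon}=-\frac{E\ell^2}{P(1+P)}.$$

These are analytic at $\varepsilon=0$. So for each $\varphi\in\mathcal I$ and *every* $s\in\mathbb R$, there is a solution with $(\alpha,\ell,t-r)=(\varphi,-s,0)$ at $\varepsilon=0$. It is a geodesic of the sector for large $t$. The functions $\alpha$, $\ell$, and $t-r$ are analytic in $(\varphi,s,1/t)$ near $1/t=0$, and

$$r=t+O(t^{-1}),\qquad\alpha=\varphi+s/t+O(t^{-2}),\qquad\ell=-s+O(t^{-1}).\tag{4}$$

The unit tangent bundle has the standard coframe

$$\omega_1=P\,dr+\ell\,d\alpha,\qquad\omega_2=Pj\,d\alpha-(\ell/j)\,dr,\qquad\omega_3,$$

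where $j=r/\sqrt E$ and $\omega_3$ is the connection form. Its structure equations are

$$d\omega_1=\omega_3\wedge\omega_2,\qquad d\omega_2=\omega_1\wedge\omega_3,\qquad d\omega_3=-K\,\omega_1\wedge\omega_2.$$

Pull these forms back to the variables $(\varphi,s,t)$. They take the values $1,0,0$ on $\partial_t$. By the first structure equation, the coefficients of $\omega_1$ do not depend on $t$. Letting $t\to\infty$ in (4) then gives $\omega_1=dt-s\,d\varphi$.

Write $\omega_2=u\,d\varphi+v\,ds$. By (4), $u/t$ and $v$ are analytic in $(\varphi,s,1/t)$ and equal $1$ at $1/t=0$. The structure equations give $\omega_3=u_t\,d\varphi+v_t\,ds$, show that $u$ and $v$ solve the Jacobi equation, and give

$$u_tv-uv_t=1,\qquad v_\varphi-u_s+sv_t=0.$$

Let $F:=u/v$. The first identity says that $v=F_t^{-1/2}$. Substituting this and $u=Fv$ into the second gives

$$F_{t\varphi}+sF_{tt}-FF_{ts}+2F_sF_t=0.\tag{5}$$

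By Property 3, for every $(\varphi,s)\in\mathcal I\times\mathbb R$ we can write

$$F=t-F_0-\sum_k\frac{c_k}{t-\tau_k}=t-F_0-\sum_{i\ge0}M_i\,t^{-i-1},\qquad M_i=\sum_kc_k\tau_k^i,\tag{6}$$

with $c_k>0$ and at most $n$ distinct real poles $\tau_k$. The coefficients $F_0$ and $M_i$ are analytic on $\mathcal I\times\mathbb R$.

Let $N$ be the largest number of poles $\tau_k$ that occurs. In Sections B.2–B.4 we assume that $N\ge1$ and prove that $N=1$. We shrink $\mathcal I$ when convenient, and a prime denotes $d/d\varphi$.

### B.2 The poles for large $s$

The coefficient of $t^0$ in (5) gives $\partial_sF_0=0$. The coefficient of $t^{-i-1}$ then gives

$$(i+3)\,\partial_sM_i=i\,\partial_\varphi M_{i-1}-i(i-1)sM_{i-2}+iF_0\,\partial_sM_{i-1}+\sum_{b+b'=i-2}(b'+1)\big(M_b\,\partial_sM_{b'}-2M_{b'}\,\partial_sM_b\big),\tag{7}$$

where terms with negative indices are zero. By induction, $M_i$ is a polynomial in $s$ of degree at most $i$, with coefficients analytic in $\varphi$.

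**Property 5.** *After shrinking $\mathcal I$, there are exactly $N$ poles for large $|s|$. Each $\tau_k$ and $c_k$ is a convergent Laurent series in $1/s$, with finitely many positive powers of $s$ and coefficients analytic in $\varphi$. Moreover,*

$$\tau_k=\sigma_ks+b_k+\gamma_ks^{-1}+O(s^{-2}),\qquad\sum_k\gamma_k=0,\tag{8}$$

*and for each fixed $\varphi$ we have $c_k=O(1)$ and $\partial_s\log c_k=O(1/s)$.*

*Proof.* The Hankel determinant $\det(M_{i+i'})_{0\le i,i'<N}$ equals $\prod_kc_k\prod_{k<l}(\tau_k-\tau_l)^2$ where there are $N$ poles, and is zero elsewhere. It is therefore a nonzero polynomial in $s$ with analytic coefficients. The coefficients of $Q(t):=\prod_k(t-\tau_k)$ solve a linear system with this Hankel matrix and right side $-(M_N,\dots,M_{2N-1})$, so they are rational in $s$.

Shrink $\mathcal I$ so that the leading coefficients in $s$ of the determinant and of the discriminant of $Q$ have no zeros in a complex neighborhood of $\mathcal I$. For large $|s|$ the roots of $Q$ are then simple. Hence they are convergent Puiseux series in $1/s$, with coefficients analytic in $\varphi$.

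Fractional powers are excluded by Rellich's argument from perturbation theory. All roots are real for large real $s$ of either sign. So the coefficients of a root are real both before and after $s$ is continued along a half circle. This continuation multiplies the coefficient of $s^\nu$ by $e^{\mathrm i\pi\nu}$, so that coefficient vanishes unless $\nu$ is an integer.

Inverting a Vandermonde matrix in (6) gives, for all $i\ge0$,

$$c_k\tau_k^i=\sum_{i'<N}V_{ki'}M_{i+i'},$$

where the $V_{ki'}$ are rational in the roots and do not depend on $i$. Taking $i=0$ shows that $c_k$ is also a Laurent series.

Now fix $\varphi$. The last display is an identity between algebraic functions of $s$, and $c_k$ is not identically zero. At any finite complex $s$, the pole order of the right side is bounded independently of $i$. At $s=\infty$ it is at most $i$ plus a constant. Letting $i\to\infty$ shows that no branch of $\tau_k$ has a finite pole and that $\tau_k=O(s)$. The rational function $\sum_k\tau_k$ is therefore affine in $s$, which gives (8). (This last conclusion is a form of the classical Reiss relation for plane curves.)

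Lastly, $0<c_k\le M_0(\varphi)$, and every nonzero Laurent series of this kind has logarithmic derivative $O(1/s)$. □

Next we expand (5) around $t=\tau_k$. Let $R:=F+c_k/(t-\tau_k)$ and $\tau_{kl}:=\tau_k-\tau_l$. The coefficients of $(t-\tau_k)^{-2}$ and $(t-\tau_k)^{-1}$ give

$$\partial_\varphi\log c_k=R\,\partial_s\log c_k+4R_t\,\partial_s\tau_k-2R_s\tag{9}$$

and $c_kR_{ts}-c_kR_{tt}\,\partial_s\tau_k-R_t\,\partial_sc_k=0$. Here $R$ and its partial derivatives are evaluated at $t=\tau_k$. Substituting (6) into the second equation gives

$$\partial_sc_k=\sum_{l\ne k}\Phi_{kl},\qquad\Phi_{kl}:=\frac{c_kc_l}{\tau_{kl}^3}\Big[\tau_{kl}\,\partial_s\log\frac{c_l}{c_k}+2\,\partial_s(\tau_k+\tau_l)\Big].\tag{10}$$

Notice that $\Phi_{lk}=-\Phi_{kl}$. Intuitively, the poles exchange mass as $s$ changes.

### B.3 The slopes are distinct

Shrink $\mathcal I$ so that any two of the slopes $\sigma_k$ are either identical or nowhere equal. A *cluster*, $C$, is a maximal set of indices with a common slope, $\sigma_C$. The estimates below are for fixed $\varphi$ as $s\to+\infty$.

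**Property 6.** *Every cluster has one element. Furthermore, there are constants $A_k>0$, and constants $\varphi_k$ that are distinct modulo $\pi$, such that*

$$\sigma_k=\tan(\varphi-\varphi_k),\qquad\eta_k:=\lim_{s\to\infty}c_k=A_k(1+\sigma_k^2)^2.$$

*Proof.* If $k$ and $l$ are in different clusters, then $|\tau_{kl}|$ grows linearly, and so

$$\Phi_{kl}=O(c_ks^{-3}).\tag{11}$$

When (10) is summed over a cluster, the terms within the cluster cancel. So $\partial_s\log\sum_{k\in C}c_k=O(s^{-3})$, and the limit $\eta_C:=\lim_{s\to\infty}\sum_{k\in C}c_k$ is strictly positive.

The coefficient of $s^i$ in $M_i$ is $\nu_i:=\sum_C\eta_C\sigma_C^i$. The highest coefficient in (7), at index $i+1$, gives $(i+4)\nu_{i+1}=\nu_i'-i\nu_{i-1}$. That is, for all $i\ge0$,

$$\sum_C\Big[(\eta_C'-4\sigma_C\eta_C)\,\sigma_C^i+\eta_C(\sigma_C'-1-\sigma_C^2)\,i\sigma_C^{i-1}\Big]=0.$$

A polynomial can have arbitrary values and first derivatives at the distinct points $\sigma_C$. Hence $\sigma_C'=1+\sigma_C^2$ and $\eta_C'=4\sigma_C\eta_C$. These integrate to the stated formulas for each cluster.

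Suppose that some cluster, $C$, has more than one element. Fix $\varphi$ with $\sigma_C\ne0$. Let $k\in C$ have the largest $\tau_k$ for large $s$, and define

$$c_*:=\sum_{l\in C\setminus\{k\}}c_l,\qquad\Phi_*:=\sum_{l\in C\setminus\{k\}}\Phi_{kl}.$$

For $l\in C\setminus\{k\}$ we have $0<\tau_{kl}=O(1)$, and the bracket in (10) tends to $4\sigma_C$. So the terms of $\Phi_*$ eventually have the same sign, and $|\Phi_*|\ge\delta c_kc_*$ for some $\delta>0$. However, (10), (11), and Property 5 give

$$\Phi_*=\partial_sc_k+O(c_ks^{-3})=O(c_k/s),\qquad-\Phi_*=\partial_sc_*+O(c_*s^{-3})=O(c_*/s).$$

Thus both $c_*$ and $c_k$ are $O(1/s)$, which contradicts $\eta_C>0$. □

### B.4 There is only one pole

We now compute $\gamma_k$ and compare the result with (8). Let $\sigma_{kl}:=\sigma_k-\sigma_l$. By (10), (11), and Property 6,

$$\log c_k=\log\eta_k+B_ks^{-2}+O(s^{-3}),\qquad B_k=-\sum_{l\ne k}\frac{\eta_l(\sigma_k+\sigma_l)}{\sigma_{kl}^3}.$$

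The other terms in (9) are $R=\sigma_ks+O(1)$ and, up to errors of $O(s^{-3})$,

$$\partial_s\tau_k=\sigma_k-\frac{\gamma_k}{s^2},\qquad R_t=1+\frac1{s^2}\sum_{l\ne k}\frac{\eta_l}{\sigma_{kl}^2},\qquad R_s=-\frac1{s^2}\sum_{l\ne k}\frac{\eta_l\sigma_l}{\sigma_{kl}^2}.$$

So the coefficient of $s^{-2}$ in (9) gives

$$B_k'+2\sigma_kB_k=-4\gamma_k+\sum_{l\ne k}\frac{\eta_l(4\sigma_k+2\sigma_l)}{\sigma_{kl}^2}.$$

Using $\sigma_l'=1+\sigma_l^2$, $\eta_l'=4\sigma_l\eta_l$, and $\sigma_{kl}'=(\sigma_k+\sigma_l)\sigma_{kl}$, the left side equals $-2\sum_{l\ne k}\eta_l(1+\sigma_l^2)/\sigma_{kl}^3$.

Let $\kappa_{kl}:=(1+\sigma_k\sigma_l)/\sigma_{kl}=\cot(\varphi_l-\varphi_k)$, which is a constant. Then

$$\begin{aligned}
2\gamma_k&=\sum_{l\ne k}\eta_l\Big[\frac{1+\sigma_l^2}{\sigma_{kl}^3}+\frac{2\sigma_{kl}+3\sigma_l}{\sigma_{kl}^2}\Big]\\
&\overset{(a)}=\sum_{l\ne k}A_l\Big[(\kappa_{kl}-\sigma_l)^3+2(1+\sigma_l^2)(\kappa_{kl}-\sigma_l)+3\sigma_l(\kappa_{kl}-\sigma_l)^2\Big]\\
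&\overset{(b)}=\sum_{l\ne k}A_l\big[\kappa_{kl}^3+\kappa_{kl}-\kappa_{kl}\sigma_l'-2\sigma_l\big],
\end{aligned}$$

where **(a)** uses Property 6 and $(1+\sigma_l^2)/\sigma_{kl}=\kappa_{kl}-\sigma_l$, and **(b)** follows by expanding and using $\sigma_l'=1+\sigma_l^2$. Summing over $k$ and using (8), we find that

$$2(N-1)\sum_lA_l\sigma_l+\sum_lA_l\Big(\sum_{k\ne l}\kappa_{kl}\Big)\sigma_l'\quad\text{is constant on }\mathcal I.$$

This expression is meromorphic in $\varphi$, so it is constant on $\mathbb C$. At $\varphi=\varphi_1+\pi/2$, the function $\sigma_1$ has residue $-1$, the other $\sigma_l$ are regular, and no derivative has a residue. Hence $(N-1)A_1=0$, and so $N=1$.

### B.5 Recovering the metric

We have shown that $N\le1$. The geodesics with $s=0$ are radial lines, with $t=r$. On each of them, (6) and $v=F_t^{-1/2}$ show that $K=-v_{tt}/v$ is either zero or of the form

$$K=\frac{3c}{\big((r-\tau)^2+c\big)^2},\qquad c>0.\tag{12}$$

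By (3), $K=-j_{rr}/j$ is a rational function of $r$ along each radial line. So the same formula holds near $r=0$, on the original surface $\Sigma$, for an open interval of directions at $q$. In particular, $K(q)\ge0$.

Where $K>0$, let $Y:=(3/K)^{1/4}$. Equation (12) implies that $Y_{rr}=Y^{-3}$. A quadratic form is determined by its values on an arc of unit vectors. So if $K(q)>0$, then in an orthonormal frame at $q$,

$$\operatorname{Hess}Y=Y^{-3}I.\tag{13}$$

This applies to almost every $q$. By continuity, $K\ge0$ on $\Sigma$, and (13) holds wherever $K>0$.

Suppose that $\Sigma$ is not flat, and consider a component of $\{K>0\}$. By (13), $\|\nabla Y\|^2+Y^{-2}$ is constant on it, and we call this constant $1/h$. Thus $Y$ stays bounded along curves of finite length in the component, and so $K$ cannot tend to zero along them. The component is therefore all of $\Sigma$.

Now redefine $r\ge0$ by $Y^2=(r^2+h^2)/h$. Where $r>0$ we have $\|\nabla r\|=1$, so locally the metric is $dr^2+j^2d\vartheta^2$. The tangential part of (13) reads $Y_rj_r/j=Y_{rr}$. So $j$ is $Y_r$ times a function of $\vartheta$, and after reparameterizing $\vartheta$ we have

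$$j=h^{3/2}Y_r=\frac{hr}{\sqrt{r^2+h^2}}.$$

At a point where $r=0$ we have $\nabla Y=0$. Integrating (13) along geodesics shows that $r$ is locally the distance from that point. The same calculation then applies in geodesic polar coordinates, where $j_r=1$ at $r=0$ fixes the factor. In both cases the metric is $G_h$. □

# C Proof of Theorem 3

Each positive case is locally conformally flat, which gives (1) with $n=m$. The univariate normal family was treated in Section 5. A policy of type **a)** is flat, and for type **b)** we use stereographic projection. A policy of type **c)** is, up to scale, part of the product of a unit sphere and a line, and the map $(u,z)\mapsto e^zu$ from this product to Euclidean space is conformal.

For the negative cases, we use the classical relation between horizontally conformal maps and complex functions with null gradient [16]. Suppose that (1) holds near $\theta_0$, and let $y_0:=\psi(\theta_0)$. Notice that (1) forces $\lambda$ to be smooth. For complex-valued functions $a$ and $b$ on $\Psi$, let $\langle a,b\rangle$ be the bilinear pairing of their differentials by $G^{-1}$. We identify these functions with their compositions with $\psi$, so that (1) gives $\nabla a^\intercal\nabla b=\lambda\langle a,b\rangle$ on $\Theta$.

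Let $z_1,z_2$ be real functions with $\langle z_k,z_l\rangle=\delta_{kl}$, and let $U:=z_1+\mathrm iz_2$. Then $\nabla U^\intercal\nabla U=0$. Define the derivation $Da:=\nabla U^\intercal\nabla a$. To each smooth function, $a$, on $\Theta$ we associate the formal power series

$$[a]:=\sum_{k\ge0}\frac{t^k}{k!}(D^ka)(\theta_0).$$

This operation respects sums, products, and composition with analytic functions, and $[Da]=\frac{d}{dt}[a]$. Let $T$ be the series with $T(0)=0$ and $T'=[\lambda]$. It is not constant, since $\lambda(\theta_0)>0$. Since $Dz_1=\lambda$ and $Dz_2=\mathrm i\lambda$,

$$[z_1]=z_1(y_0)+T,\qquad[z_2]=z_2(y_0)+\mathrm iT.$$

**Property 7.** *If $\langle U,\zeta\rangle=0$, then $T'\,[\langle\zeta,\zeta\rangle]$ is the derivative of a rational function of $t$.*

*Proof.* Let $H$ be the Hessian of $U$ on $\Theta$. Differentiating $\nabla U^\intercal\nabla U=0$ twice gives $DH=-H^2$. Differentiating $\nabla U^\intercal\nabla\zeta=0$ gives $D\nabla\zeta=-H\nabla\zeta$. Let $H_0:=H(\theta_0)$ and $v_0:=\nabla\zeta(\theta_0)$. By uniqueness of formal solutions, $[H]=H_0(I+tH_0)^{-1}$ and $[\nabla\zeta]=(I+tH_0)^{-1}v_0$. So

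$$T'\,[\langle\zeta,\zeta\rangle]=v_0^\intercal(I+tH_0)^{-2}v_0=\frac{d}{dt}\Big(t\,v_0^\intercal(I+tH_0)^{-1}v_0\Big).\qquad\square$$

**Property 8.** *Let $c_1$ and $c_2$ be nonzero real numbers. If $e^{\mathrm ic_1T}$ is rational, then neither $e^{c_2T}$ nor $T$ is rational.*

*Proof.* A nonconstant rational function has a finite zero or pole, where its logarithmic derivative has a nonzero integer residue. So $T'$ is rational and has a nonzero imaginary residue. If $e^{c_2T}$ were rational, then all residues of $T'$ would be real. If $T$ were rational, then they would all be zero. □

**Normal families with $d\ge2$.** With mean $\mu$ and unrestricted covariance $\Sigma$, the inverse of the Fisher metric is given by

$$\langle\mu_i,\mu_j\rangle=\Sigma_{ij},\qquad\langle\mu_i,\Sigma_{kl}\rangle=0,\qquad\langle\Sigma_{ij},\Sigma_{kl}\rangle=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}.$$

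Let $V_1:=\Sigma_{11}$, $b:=\Sigma_{12}/\Sigma_{11}$, and $V_2:=\Sigma_{22}-b^2\Sigma_{11}$. These formulas give $\langle V_k,V_l\rangle=2V_k^2\delta_{kl}$ and $\langle V_k,b\rangle=0$. The same identities hold for diagonal covariances, with $b=0$.

We can therefore take $z_k:=(\log V_k)/\sqrt2$, and then $[b]$ is the constant $b_0:=b(y_0)$. Property 7 applies to $\zeta_1:=\mu_1$ and $\zeta_2:=\mu_2-b_0\mu_1$, for which

$$\langle\zeta_1,\zeta_1\rangle=V_1,\qquad\langle\zeta_2,\zeta_2\rangle=V_2+(b-b_0)^2V_1.$$

The series of these functions are $V_1(y_0)e^{\sqrt2T}$ and $V_2(y_0)e^{\mathrm i\sqrt2T}$. So both $e^{\sqrt2T}$ and $e^{\mathrm i\sqrt2T}$ are rational, which contradicts Property 8.

**Tabular policies.** Functions of different states are orthogonal. Within a state of weight $w$, we have $\langle\pi_a,\pi_b\rangle=(\pi_a\delta_{ab}-\pi_a\pi_b)/w$. So the function $z:=\rho\arcsin\sqrt{\pi_1}$, where $\rho:=2\sqrt w$, satisfies $\langle z,z\rangle=1$. We take $z_1$ and $z_2$ to be these functions for two different states, with radii $\rho_1$ and $\rho_2$.

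Suppose that one of these two states has at least three actions, and in that state let $\zeta:=\log(\pi_2/\pi_3)$. Every function of the ratios $\pi_a/\pi_b$ with $a,b\ge2$ is orthogonal to $\pi_1$, and hence to $U$. This applies to $\zeta$, and to the positive function $C$ in

$$\langle\zeta,\zeta\rangle=\frac{C}{\cos^2(z/\rho)},\qquad C:=\frac{1-\pi_1}{w}\Big(\frac1{\pi_2}+\frac1{\pi_3}\Big).$$

So $[C]$ is constant, and Property 7 shows that $\tan([z]/\rho)$ is rational. Hence $e^{2\mathrm i[z]/\rho}$ is rational.

A policy that is not of type **a)**, **b)**, or **c)** has a state with at least three actions. Using this state for $z_1$ shows that $e^{2\mathrm iT/\rho_1}$ is rational. If a second state has at least three actions, then we use it for $z_2$, and $e^{-2T/\rho_2}$ is also rational. Otherwise there are two states with two actions each. We use one for $z_2$, and apply Property 7 with $\zeta$ equal to the function $z$ of the other, which shows that $T$ is rational. Both outcomes contradict Property 8. □
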